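# The Exact Decay Rate of the Mean Squared Error for Finite Difference and Simultaneous Perturbation Stochastic Approximation under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We minimize a smooth strongly convex function of $q$ variables from values corrupted by multiplicative noise. Suppose that the minimum value is zero and the function is twice continuously differentiable near its minimum point. We prove that the smallest achievable mean squared error after $N$ measurements decays as $\exp\{-(1+o(1))JN/q^2\}$. Here $J$ is the Fisher information of the noise for scale, and $o(1)\to0$ as $q\to\infty$ with the condition number bounded. The leading constant does not depend on the function or on its condition number. The lower bound covers all adaptive algorithms. It is attained by variable metric versions of both the finite difference and the simultaneous perturbation methods with fixed gain. If only a bound $\sigma^2$ on the noise variance is known, $J$ is replaced by $\sigma^{-2}$. We also give a finite horizon bound in every dimension that allows additive noise and a nonzero minimum value.**

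## I. Introduction

Finite difference stochastic approximation (FDSA) [2] and simultaneous perturbation stochastic approximation (SPSA) [3], [4] are the classical methods for minimizing a function from noisy values. With additive noise the error decreases polynomially, and the optimal orders are well studied [5]–[7]. Multiplicative noise becomes weaker as the function value approaches zero, so much faster convergence is possible.

Vakhitov [1] bounded the mean squared error and the variance of both methods under multiplicative noise. He used a fixed gain $\alpha$, a fixed trial step $\beta$ and a domain of radius $R$. His bound for SPSA tends to a limit of order at least $\beta^2$, even without additive noise, and its contraction per iteration is $O(\beta^2/R^2)$. The cost it guarantees is therefore polynomial in the accuracy. He left sharper bounds and an asymptotic comparison of the two methods for future work.

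Chen and Wild [8] took the trial step proportional to the square root of a measured value. For relative noise bounded by a constant below one, they obtained an $O(1/N)$ bound with an error floor. Zhan et al. [9] obtained distance $\tilde O(N^{-1/2})$ to the minimum for subgaussian multiplicative noise. Lauand and Meyn [10] used state dependent trial steps to stabilize one-measurement SPSA.

Geometric convergence has been proved for evolution strategies whose step is proportional to the unknown distance to the minimum [11], and for noise that vanishes slightly faster than multiplicative noise [12]. The one-step progress of particular methods on the noisy sphere has been computed in a large dimension approximation [13], [14]. That literature also contains the idea of combining long trial steps with short updates. We know of no published result that gives the leading constant of the best exponent over all algorithms.

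This paper determines that constant. Let $\kappa$ denote the condition number.

- Theorem 1 treats the measurement model of [1] without a bounded domain. Its exponent per measurement reaches $(1-o(1))/(\kappa\sigma^2q^2)$. Its error floor vanishes with the additive noise and the minimum value.
- Theorems 2 and 3 remove $\kappa$ from the exponent of the mean squared error, for both FDSA and SPSA, without knowledge of the Hessian.
- Theorem 4 is a lower bound with the sharp constant. It holds even for algorithms that know the function up to translation.
- Theorem 5 matches the two bounds for every regular noise law.

Our algorithms keep the gain fixed. Unlike those of [1], they adapt the trial step, average several differences and reject long updates.

Several ingredients are borrowed. The square root rule comes from [8], the median of means from [15], and the spherical gradient estimate from [15], [16]. Hessian adaptation for SPSA goes back to [17], and rank one curvature corrections appear in [18]. Treating such corrections as online learning along the trajectory is an idea of [19]. The change of measure in Theorem 4 is of the kind used in universal coding [20].

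## II. Problem statement

An algorithm chooses points $x_n\in\mathbb R^q$, $q\ge2$, and observes

$$y_n=w_nf(x_n)+v_n .$$

Its task is to estimate the minimum point $\theta_*$ of $f$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex on $\mathbb R^q$.

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

**Assumption 3.** $|f(\theta_*)|\le f_*$.

**Assumption 4.** The $w_n$ are i.i.d., $Ew_n=1$ and $\operatorname{Var}w_n\le\sigma^2$, where $\sigma>0$.

**Assumption 5.** The $v_n$ are independent and $Ev_n^2\le\sigma_v^2$. The two noise sequences and the randomization of the algorithm are mutually independent. We put $\nu=f_*+\sigma_v$.

The $w_n$ may be negative. The $v_n$ need not be centered, so unknown bounded nonrandom sequences are allowed. We bound the $v_n$ themselves, whereas [1] bounds their differences.

The sharp results use two more assumptions.

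**Assumption 6.** $\nu=0$, and $f$ is twice continuously differentiable near $\theta_*$.

**Assumption 7.** The variable $tw_n$ has a density $p_t$ for $t>0$. There are $J\in(0,\infty)$ and a function $\psi$ such that, as $t\to1$,

$$\mathrm{KL}(p_t\|p_1)=\tfrac J2(t-1)^2+O(|t-1|^3),$$

$$E\psi(tw_n)=t-1+O((t-1)^2),\qquad E\psi(tw_n)^2=J^{-1}+O(|t-1|).$$

For smooth densities, $J$ is the Fisher information and $\psi$ is the score divided by $J$. Direct computation gives two examples.

- For the gamma law with mean 1 and variance $\sigma^2$, $J=\sigma^{-2}$ and $\psi(y)=y-1$.
- For the law $\mathcal N(1,\sigma^2)$, $J=\sigma^{-2}+2$ and $\psi(y)=(y(y-1)/\sigma^2-1)/J$.

We use three standard facts. A convex function $\phi$ with $\ell$-Lipschitz gradient satisfies [21, Theorem 2.1.5]

$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac{\|\nabla\phi(x')-\nabla\phi(x)\|^2}{2\ell}.\tag{1}$$

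In particular, $\|\nabla f\|^2\le2L(f-f(\theta_*))$. Let $\Delta$ and $V$ be uniform on the unit sphere and the unit ball. For continuously differentiable $h$, the divergence theorem (see [16]) and the Poincaré inequality on the sphere give

$$\frac q\beta E[\Delta\, h(x+\beta\Delta)]=E\nabla h(x+\beta V),\qquad \operatorname{Var}h(\Delta)\le\frac{E\|\nabla h(\Delta)\|^2}{q-1}.\tag{2}$$

We write $\|z\|_H^2=\langle Hz,z\rangle$, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ may change from line to line.

## III. Algorithms

**Algorithm 1 (fixed gain iteration).** The parameters are $\lambda\in(0,1]$ and $B>0$. Put

$$M=q\lceil\sqrt q\,\rceil,\qquad \alpha=\frac{2M\lambda^2}{L\sigma^2q^2},\qquad k=\lceil64(1+\sigma)^2\sqrt q\,\rceil .$$

Let $K$ be the least odd integer with $K\ge\log_2(\kappa q^2/\lambda^3)$. Let $Y(x)$ denote the median of $K$ averages, each of $k$ new measurements at $x$. An iteration from $x$ has three steps.

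1. Compute $S=2(1+q^{-1/4})(\max\{Y(x),0\}+2\nu)$ and $\beta=\sqrt{\lambda S/L}$. If $S=0$, stay at $x$.
2. Obtain measurements $y_i^\pm$ at $x\pm\beta\Delta_i$, $i=1,\dots,M$, and form
$$\xi=\frac{\alpha q}{2M\beta}\sum_{i=1}^M(y_i^+-y_i^-)\Delta_i .$$
3. Set $x_+=x-\xi$ if $\|\xi\|\le B\beta$, and $x_+=x$ otherwise.

In the SPSA version the $\Delta_i$ are independent and uniform on the unit sphere. In the FDSA version they run $M/q$ times through the basis $e_1,\dots,e_q$. An iteration is allotted $2M+Kk$ measurements.

**Algorithm 2 (variable metric).** This algorithm is for $\nu=0$. Dividing the measurements by $\mu$, we take $\mu=1$ and $L=\kappa$. Let $\mathcal H$ be the set of symmetric matrices with spectrum in $[1,\kappa]$. Fix $\delta\in(0,1/16]$ and put

$$T=\frac{2\kappa}{\delta}\log\frac{32\kappa^3}{\delta^2}.$$

The state is a point $x_0$ and a matrix $\hat H\in\mathcal H$, initially the identity. An epoch has three steps.

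1. Run $n=\lceil T/\alpha\rceil$ iterations of either version of Algorithm 1 in the variable $\hat H^{1/2}x$. Use $\lambda=1$ and $B=q^{-1/8}$, and replace $L$ by 1 in the formulas for $\alpha$ and $\beta$. Let $x_0,\dots,x_n$ be the iterates in the original variable and $\beta_0$ the first trial step.
2. If $\beta_0>0$, normalize the vectors $\hat H^{-1/2}e_i$ and the nonzero vectors $x_j-x_n$. For each resulting unit vector $u$, compute the curvature estimate
$$c(u)=2Y(x_0+q\beta_0u)/(q\beta_0)^2 .$$
3. If some tested $u$ has $|c(u)-\langle\hat Hu,u\rangle|>2\delta$, take the first such $u$. Replace $\hat H$ by the Frobenius projection onto $\mathcal H$ of
$$\hat H+\delta\operatorname{sign}\big(c(u)-\langle\hat Hu,u\rangle\big)uu^T .$$

The next epoch starts at $x_n$. Each epoch is allotted $n(2M+Kk)+(q+n)Kk$ measurements. The output is the endpoint of the last complete epoch, or the initial point if there is none.

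**Algorithm 3 (two phases).** Given $N$ measurements, spend $\lfloor\delta N\rfloor$ on the SPSA version of Algorithm 1 with $\lambda=1/2$ and $B=q^{-1/8}$. Call the result $X$. Spend the rest on Algorithm 2 started at $X$. Project its output onto the unit ball centered at $X$.

## IV. Convergence and Variance

Since $E\|\hat\theta-E\hat\theta\|^2\le E\|\hat\theta-\theta_*\|^2$, each upper bound below also bounds the variance.

For one iteration of Algorithm 1, write

$$z=x-\theta_*,\quad r=\|z\|,\quad r_+=\|x_+-\theta_*\|,\quad F=f(x)-f(\theta_*),\quad s=L\beta^2=\lambda S .$$

Put $D_i=y_i^+-y_i^-$, and let $E_S$ denote expectation given the outcome of step 1. For $S>0$ the summands of $\xi$ are conditionally independent. By the definition of $\alpha$,

$$\begin{aligned}E_S\|\xi\|^2&\le\|E_S\xi\|^2+\frac{\alpha s}{2\sigma^2S^2}\,\frac1M\sum_iE_SD_i^2,\\ E_S\langle\xi,z\rangle^2&\le\|E_S\xi\|^2r^2+\frac{\alpha s}{2\sigma^2S^2}\,\frac1M\sum_iE_S\big[D_i^2\langle\Delta_i,z\rangle^2\big].\end{aligned}\tag{3}$$

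If the update is rejected, then $r_+^2\le\|z-\xi\|^2+2|\langle\xi,z\rangle|\,\|\xi\|/(B\beta)$. Hence

$$E_Sr_+^2\le E_S\|z-\xi\|^2+\frac2{B\beta}\big(E_S\langle\xi,z\rangle^2\,E_S\|\xi\|^2\big)^{1/2}.\tag{4}$$

If $F+\nu=0$, the algorithm stays at $\theta_*$. We omit this trivial case from the one-step arguments.

**Lemma 1. Accuracy of the trial step.** Let $\varepsilon=q^{-1/4}$, and let $\mathcal G$ be the event $|Y(x)-F|\le\nu+\varepsilon(F+\nu)/2$. Under Assumptions 3–5,

$$2F+\nu\le S\le2(1+2\varepsilon)F+14\nu\quad\text{on }\mathcal G .$$

Moreover, $P(\mathcal G^c)\le2^{-K}$, and $E[S^p;\mathcal G^c]\le C_p2^{-K}(F+\nu)^p$ for $1\le p\le K-1$.

*Proof.* The bounds on $S$ follow from $1\le(1+\varepsilon)(1-\varepsilon/2)$ and $(1+\varepsilon)(1+\varepsilon/2)\le1+2\varepsilon$.

Each of the $K$ averages has mean within $\nu$ of $F$ and standard deviation at most $\varepsilon(F+\nu)/8$. The median leaves an interval only if at least half of the averages do. Chebyshev's inequality therefore gives, for $t\ge1$,

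$$P\big(|Y(x)-F|>\nu+t\varepsilon(F+\nu)/2\big)\le2^K(16t^2)^{-K/2}=(2t)^{-K}.$$

Take $t=1$ for the probability bound, and integrate the tail for the moment bound. QED

**Lemma 2. Drift.** Let Assumptions 1 and 2 hold. Put $Z=x+\beta V$ and $\Phi=Ef(Z)-f(\theta_*)$. If $S\ge\max\{2F,s\}$, where $s=L\beta^2>0$, then $\Phi\le S$ and

$$2\langle E\nabla f(Z),z\rangle\ge\mu r^2+2F-s+s\Phi^2/S^2 .$$

*Proof.* The function $\phi=f-f(\theta_*)-\frac\mu2\|\cdot-\theta_*\|^2$ is convex, and its gradient is Lipschitz with constant $\ell=L-\mu$. If $\ell=0$, then $\phi=0$ and the claim is immediate.

Otherwise put $t=\ell/L$. By convexity and smoothness, $E\phi(Z)-\phi(x)=\ell\beta^2b^2/2$ for some $b\in[0,1]$. Let $W=(E\|\nabla\phi(Z)-E\nabla\phi(Z)\|^2)^{1/2}$. Inequality (1) for the pair $(x,Z)$ gives $W\le\ell\beta b$. For the pair $(Z,\theta_*)$, using $EV=0$, it gives

$$\langle E\nabla\phi(Z),z\rangle\ge E\phi(Z)+\frac{W^2}{2\ell}-\beta W\ge\phi(x)-\ell\beta^2b(1-b).$$

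The last step holds because $W^2/(2\ell)-\beta W$ decreases on $[0,\ell\beta]$. Restoring the quadratic term, we obtain

$$2\langle E\nabla f(Z),z\rangle\ge\mu r^2+2F-2tsb(1-b),$$

$$0\le\Phi\le F+\tfrac s2(1-t+tb^2)\le S\big(1-\tfrac t2(1-b^2)\big).$$

The claim now follows from

$$1-2tb(1-b)-\big(1-\tfrac t2(1-b^2)\big)^2=t(1-b)^2\big(1-\tfrac t4(1+b)^2\big)\ge0 .$$

QED

**Theorem 1. Mean squared error for SPSA with fixed gain.** Let Assumptions 1–5 hold. There is $C_0$, depending only on $\sigma$, with the following property. If $B=\sqrt\kappa$ and $0<\lambda\le(1+C_0q^{-1/4})^{-1}$, the iterates of the SPSA version of Algorithm 1 satisfy

$$E\|\hat\theta_n-\theta_*\|^2\le(1-\alpha\mu)^n\|\hat\theta_0-\theta_*\|^2+C_0\lambda\nu/\mu .$$

In terms of the number $N=n(2M+Kk)$ of measurements,

$$(1-\alpha\mu)^n\le\exp\Big\{-\frac{\lambda^2N}{(1+C_0K/q)\,\kappa\sigma^2q^2}\Big\}.$$

*Proof.* Constants in this proof depend only on $\sigma$. Put $\varepsilon=q^{-1/4}$, so that $\alpha L\asymp\lambda^2\varepsilon^2$. We first work on $\mathcal G$.

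The directions are centered and independent of the noise, so (2) gives $E_S\xi=\alpha E_S\nabla f(Z)$. Hence

$$\|E_S\xi\|^2\le2\alpha^2L\Phi\le C\alpha s\varepsilon^2 .$$

Let $h(\Delta)=f(x+\beta\Delta)-f(\theta_*)$. Smoothness gives $0\le h\le2F+s\le2S$, and then (2) gives $\operatorname{Var}h\le8S^2/q$. The convex function $\frac L2\|\cdot-x\|^2-f$ has at least as large an average on the sphere of radius $\beta$ about $x$ as on the ball. Thus $E_Sh\le\Phi+s/(q+2)$.

Write $f_\pm=f(x\pm\beta\Delta_i)$. Using $\nu\le S$, we get

$$E_SD_i^2\le\sigma^2E_S(f_+^2+f_-^2)+E_S(f_+-f_-+v_i^+-v_i^-)^2\le2\sigma^2\Phi^2+C(S^2/q+\nu S).$$

Also $E_S[D_i^2\mid\Delta_i]\le CS^2$. Substitution in (3) yields

$$\begin{aligned}E_S\|\xi\|^2&\le\alpha s\Phi^2/S^2+C\alpha(s\varepsilon^2+\lambda\nu)\le C\alpha s,\\ E_S\langle\xi,z\rangle^2&\le C\alpha s\varepsilon^2r^2.\end{aligned}\tag{5}$$

When we apply Lemma 2, the terms containing $\Phi$ cancel:

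$$E_S\|z-\xi\|^2\le(1-\alpha\mu)r^2-\alpha(2F-s)+C\alpha(s\varepsilon^2+\lambda\nu).\tag{6}$$

Since $B^2\beta^2=s/\mu$ and $\mu r^2\le2F$, the last term of (4) is at most

$$C\alpha\varepsilon\sqrt{sF}\le\alpha\varepsilon F+C\alpha\varepsilon s .$$

On $\mathcal G^c$ we use $r_+^2\le2r^2+2\kappa\beta^2\le(4F+2S)/\mu$. Lemma 1 and the choice of $K$ give $E[r_+^2;\mathcal G^c]\le C\alpha\lambda\varepsilon(F+\nu)$.

Combining the two events and using the upper bound on $S$ from Lemma 1,

$$Er_+^2\le(1-\alpha\mu)r^2-\alpha F\big(2-\varepsilon-2\lambda(1+C\varepsilon)\big)+C\alpha\lambda\nu .$$

For large enough $C_0$, the condition on $\lambda$ makes the bracket nonnegative and ensures $\alpha\mu\le1$. Iterating proves the first claim. The second follows from $Kk/(2M)\le CK/q$. QED

**Lemma 3. Higher moments.** Let $\nu=0$, $B=q^{-1/8}$ and $\lambda\in[1/2,1]$. Suppose that $F\asymp Lr^2$, where $L$ is the value used by the iteration. Suppose that on $\mathcal G$

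$$E_S\|\xi\|^2\le Cq^{-1/2}r^2,\qquad E_S\langle\xi,z\rangle^2\le Cq^{-1}r^4,\qquad E_S\|z-\xi\|^2\le(1-\gamma)r^2,$$

where $\gamma$ does not depend on $S$ and $|\gamma|\le C$. If these constants do not depend on $q$, then for each fixed $p\ge2$, as $q\to\infty$,

$$Er_+^{2p}\le r^{2p}\exp\{-p\gamma+O(q^{-5/8})\}.$$

*Proof.* Put $W=r_+^2/r^2-1$ and $U=\|x_+-x\|/r$. Taylor's formula gives

$$(1+W)^p\le1+pW+C_p(W^2+|W|^p).$$

On $\mathcal G$ we have $\beta\asymp r$, so (4) gives $E_SW\le-\gamma+O(q^{-5/8})$. Also $U\le Cq^{-1/8}$, so

$$E_S(W^2+|W|^p)\le C\,E_S\big(\langle\xi,z\rangle^2/r^4+U^4\big)=O(q^{-3/4}).$$

On $\mathcal G^c$ we have $(1+W)^p\le(1+\beta/r)^{2p}$. By Lemma 1 this event contributes $O(q^{-2})$, because $K\ge p+1$ for large $q$. QED

The next proof does not need $\hat H$ to converge to the Hessian. It shows that a slow epoch almost always reveals a direction in which $\hat H$ is wrong.

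**Theorem 2. Mean squared error for FDSA and SPSA on nearly quadratic functions.** Let Assumption 4 hold and $\nu=0$. Suppose that

$$f(x)=\tfrac12\|x-\theta_*\|_H^2+g(x),$$

where $H\in\mathcal H$ is unknown, $g(\theta_*)=0$, $\nabla g(\theta_*)=0$, and $\nabla g$ is $q^{-1}$-Lipschitz. Fix $p\ge2$. There are $q_0$ and $C$, depending only on $\kappa,\sigma,\delta,p$, such that for $q\ge q_0$ and all $N$, the output of either version of Algorithm 2 after $N$ measurements satisfies

$$E\|\hat\theta-\theta_*\|^2\le\big(E\|\hat\theta-\theta_*\|^{2p}\big)^{1/p}\le\|\hat\theta_0-\theta_*\|^2\exp\Big\{Cq-(1-12\delta)\frac N{\sigma^2q^2}\Big\}.$$

*Proof.* Condition on the state at the start of an epoch. All $O(\cdot)$ and $o(\cdot)$ terms refer to $q\to\infty$ and are uniform in this state and in $f$. Put

$$A=\hat H^{-1/2}H\hat H^{-1/2},\qquad a=\max_iA_{ii},\qquad b=2-(1+a)^2/4,$$

$$r_j=\|x_j-\theta_*\|_{\hat H},\qquad\rho_j=\|x_j-\theta_*\|_H^2/r_j^2 ,$$

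with $\rho_j=1$ if $r_j=0$. The spectrum of $A$ and the numbers $\rho_j$ lie in $[1/\kappa,\kappa]$.

*One iteration.* Work in the variable $\hat H^{1/2}x$ and omit the index $j$. On $\mathcal G$ we have $S=s=\beta^2=(1+o(1))\rho r^2$. In both versions $\frac1M\sum_iE\Delta_i\Delta_i^T$ is $1/q$ times the identity, and

$$\|E_S\xi-\alpha Az\|\le C\alpha r/\sqrt q .$$

Indeed, the gradient of the quadratic part is estimated without bias. For FDSA the remainder $g$ changes each coordinate of $E_S\xi$ by $O(\alpha r/q)$. For SPSA, by (2), it changes the whole vector by $O(\alpha r/q)$.

The function values at the trial points are

$$\tfrac12\rho r^2\pm\beta\langle Az,\Delta_i\rangle+\tfrac12\beta^2\langle A\Delta_i,\Delta_i\rangle+O(r^2/q).$$

The mean square of $\langle Az,\Delta_i\rangle$, averaged over $i$, is $O(r^2/q)$. Also $E\langle A\Delta_i,\Delta_i\rangle^2\le a^2+O(1/q)$. This is clear for FDSA, and for SPSA it follows from (2) and $\operatorname{tr}A/q\le a$. Consequently

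$$\frac1M\sum_iE_SD_i^2\le2\sigma^2S^2\big((1+a)^2/4+o(1)\big),\qquad E_S[D_i^2\mid\Delta_i]\le CS^2 .$$

By (3) and $\alpha\asymp q^{-1/2}$, Lemma 3 applies with $\gamma=\alpha(b\rho-o(1))$. Thus, for every fixed $m\ge2$,

$$E[r_{j+1}^{2m}\mid\text{past}]\le r_j^{2m}\exp\{-m\alpha b\rho_j+o(\alpha)\}.\tag{7}$$

Since $n\alpha=T+o(1)$, iterating (7) gives

$$\max_{j\le n}Er_j^{2m}\le C_mr_0^{2m},\qquad E\Big[r_n^{2m}\exp\Big\{m\alpha b\sum_{j<n}\rho_j\Big\}\Big]\le(1+o(1))r_0^{2m}.\tag{8}$$

*A likely event.* We may assume $r_0>0$. If $\mathcal G$ holds in the first iteration, then $\beta_0\asymp r_0$, and for every unit vector $u$

$$2f(x_0+q\beta_0u)/(q\beta_0)^2=\langle Hu,u\rangle+O(1/q).$$

By Lemma 1, with probability at least $1-(q+n+1)q^{-2}$ the tests are performed and all satisfy

$$|c(u)-\langle Hu,u\rangle|\le\delta.\tag{9}$$

Call an index $j\le(1-\delta)n$ *exceptional* if $r_n>\delta r_j/(4\kappa^{3/2})$. Suppose that $a\le1+3\delta$, so that $b\ge1-4\delta\ge1/2$. By (7) and Markov's inequality, each such index is exceptional with probability at most

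$$(1+o(1))\big(16\kappa^3\delta^{-2}e^{-\delta T/(2\kappa)}\big)^m=(1+o(1))2^{-m}.$$

This holds for every fixed $m$, so the probability is $o(1)$, uniformly in $j$. By Markov's inequality again, there are at most $\delta n$ exceptional indices with probability $1-o(1)$.

Let $\mathcal E$ be the event that the tests are performed, that (9) holds, and that, in the case $a\le1+3\delta$, there are at most $\delta n$ exceptional indices. Then $P(\mathcal E^c)=o(1)$.

*One epoch.* Define

$$\mathcal V=\|x-\theta_*\|_{\hat H}^{2p}\exp\{\Gamma\|\hat H-H\|_F^2\},$$

where $\Gamma$ will be chosen below. Let $\mathcal V$ and $\mathcal V_+$ be its values before and after the epoch. We split $E\mathcal V_+/\mathcal V$ into three parts.

First, suppose that $\mathcal E$ holds and no correction is made. Every tested $u$ then has $|\langle(H-\hat H)u,u\rangle|\le3\delta$. The directions $\hat H^{-1/2}e_i$ show that $a\le1+3\delta$.

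If $j\le(1-\delta)n$ is not exceptional and $r_j>0$, then $\|x_n-\theta_*\|\le\frac\delta{4\kappa}\|x_j-\theta_*\|$. So the unit vectors along $x_j-x_n$ and $x_j-\theta_*$ differ by at most $\delta/(2\kappa)$. Since $\|H-\hat H\|\le\kappa$, it follows that $\rho_j\ge1-4\delta$. Hence

$$\alpha b\sum_{j<n}\rho_j\ge T(1-4\delta)^2(1-2\delta)\ge T(1-10\delta).$$

By (8), this part is at most $(1+o(1))e^{-pT(1-10\delta)}$.

Second, suppose that $\mathcal E$ holds and a correction is made. By (9) it has the right sign, and $|\langle(H-\hat H)u,u\rangle|>\delta$. Thus $\|\hat H-H\|_F^2$ decreases by at least $2\delta^2-\delta^2=\delta^2$. The change of metric multiplies a squared norm by at most $\kappa$. By (8), this part is at most $\kappa^pC_pe^{-\Gamma\delta^2}$. Choose $\Gamma$, independent of $q$, to make it at most $e^{-pT}$.

Third, on $\mathcal E^c$ the quantity $\|\hat H-H\|_F^2$ increases by at most $3\kappa$. By the Cauchy–Schwarz inequality and (8), this part is at most

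$$\kappa^pe^{3\kappa\Gamma}\big(C_{2p}P(\mathcal E^c)\big)^{1/2}=o(1).$$

For large $q$ we conclude that

$$E\mathcal V_+\le3e^{-pT(1-10\delta)}\mathcal V\le e^{-pT(1-11\delta)}\mathcal V.\tag{10}$$

Initially $\mathcal V\le\|\hat\theta_0-\theta_*\|^{2p}e^{\Gamma\kappa^2q}$, and always $\mathcal V\ge\|x-\theta_*\|^{2p}$. An epoch costs $(1+o(1))T\sigma^2q^2$ measurements, because the tests cost only $O(q^{3/2}\log q)$. Iterating (10) proves the theorem. QED

**Theorem 3. Mean squared error for general functions.** Let Assumptions 1–6 hold. There is $q_0=q_0(\kappa,\sigma,\delta)$ such that for $q\ge q_0$ and all $N$, the output of Algorithm 3 satisfies

$$E\|\hat\theta-\theta_*\|^2\le C\exp\Big\{-(1-13\delta)\frac N{\sigma^2q^2}\Big\}.$$

The second phase may use either version. The constant $C$ depends only on $q,\mu,L,\sigma,\delta$, the function $f(\theta_*+\cdot)$, and an upper bound on $\|\hat\theta_0-\theta_*\|$.

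*Proof.* Take $\mu=1$ and $p=\lceil16\kappa/\delta\rceil$. Inequalities (5) and (6) do not involve $B$. For $\lambda=1/2$ and large $q$, they verify the hypotheses of Lemma 3 with $\gamma=\alpha\mu=M/(2\kappa\sigma^2q^2)$. Hence the first phase gives

$$E\|X-\theta_*\|^{2p}\le Ce^{-p\delta N/(8\kappa\sigma^2q^2)}\le Ce^{-2N/(\sigma^2q^2)}.\tag{11}$$

Put $H=\nabla^2f(\theta_*)\in\mathcal H$ and $f_0=\frac12\|\cdot-\theta_*\|_H^2$. Let $\chi$ be a smooth, compactly supported function equal to one on the unit ball, and set

$$\tilde f(x)=f_0(x)+\chi\big((x-\theta_*)/R_0\big)\big(f(x)-f_0(x)\big).$$

By Assumption 6, $\nabla^2\tilde f\to H$ uniformly as $R_0\to0$. Fix $R_0$ so that Theorem 2 applies to $\tilde f$.

Run the second phase on $f$ and on $\tilde f$ with the same noise and randomization. The two runs coincide unless the run on $\tilde f$ measures a point farther than $R_0$ from $\theta_*$. By (10), (8) and Lemma 1, each point $x$ measured in that run satisfies

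$$E\|x-\theta_*\|^{2p}\le C\,E\|X-\theta_*\|^{2p},$$

with $C$ independent of $N$. By (11) and a union bound, the runs differ with probability at most $CNe^{-2N/(\sigma^2q^2)}$.

There are now three cases.

- If $\|X-\theta_*\|\le1$ and the runs coincide, the projection does not increase the error. Theorem 2 bounds this contribution by $C\exp\{-(1-12\delta)(1-\delta)N/(\sigma^2q^2)\}$.
- If $\|X-\theta_*\|\le1$ and the runs differ, the squared error is at most 4.
- If $\|X-\theta_*\|>1$, the squared error is at most $4\|X-\theta_*\|^{2p}$, and (11) applies.

Adding the three contributions proves the claim. QED

Call $\varphi$ a *shape* if it satisfies Assumptions 1 and 2, has minimum value 0 at the origin, and is twice continuously differentiable near the origin.

**Theorem 4. Lower bound for all algorithms.** Let the $w_n$ be i.i.d. and satisfy Assumption 7, and let $v_n=0$. There are $q_0$ and $C$, depending only on the noise law, with the following property.

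For $q\ge q_0$ and every shape $\varphi$, with $H=\nabla^2\varphi(0)$, there is $R_0>0$ such that the following holds for $0<R<R_0$. Let $\theta$ be uniform on $\{\|\theta\|_H\le R\}$. Every adaptive, possibly randomized algorithm that makes $N$ measurements of $\varphi(\cdot-\theta)$ satisfies

$$E\|\hat\theta-\theta\|_H^2\ge\exp\big\{E\log\|\hat\theta-\theta\|_H^2\big\}\ge q^{-4/(q-1)}R^2\exp\Big\{-(1+Cq^{-1/5})\frac{JN}{q^2}\Big\}.$$

For quadratic $\varphi$ one can take $R_0=\infty$.

*Proof.* The first inequality is Jensen's. For the second, we run an auxiliary estimate alongside the algorithm. Informative measurements make this estimate approach $\theta$, but its accuracy cannot exceed the information received. Comparing the two effects bounds the information.

By conditioning, we may assume that the algorithm is deterministic. After a linear change of variables and a scaling of the values, the norm is Euclidean and $\varphi(z)=\|z\|^2+o(\|z\|^2)$. Put

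$$\varepsilon=q^{-1/5},\qquad\tau=\varepsilon/\sqrt q,\qquad\eta=bJ/q,$$

where $b\in[1,2]$ will be chosen below. Constants do not depend on $b$.

*The auxiliary estimate.* Its state is a point $m$ and a radius $s$, initially $(0,R)$. Let $x$ be the next point that the algorithm will measure, and define

$$r=\|\theta-m\|,\qquad h=\|x-m\|,\qquad D=\log(r^2/s^2),$$

$$a=\frac{2s(x-m)}{s^2+h^2},\qquad d=\frac{\langle a,\theta-m\rangle}s,\qquad\hat f=\varphi(x-m)+s^2 .$$

Note that $\|a\|\le1$. Let $\Pi$ be the projection onto the ball of radius $R$ about the origin. It never increases the distance to $\theta$.

A helper who knows $\theta$ repeatedly applies the first applicable rule below. The displayed quantities are recomputed each time.

1. If $|D|>\tau$, announce the rule and the sign of $D$. Multiply $s^2$ by $e^{\tau\operatorname{sign}D}$.
2. If $|d|>\varepsilon$, announce the rule and the sign of $d$. Replace $m$ by $\Pi(m+\varepsilon s\operatorname{sign}(d)\,a)$.
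3. Announce "go". The algorithm receives its measurement $y$. Replace $m$ by $\Pi(m-\eta s\,\psi(y/\hat f)\,a)$.

The algorithm sees only the measurements. The *record* consists of the announcements and the measurements, and it determines $m$, $s$ and $x$.

Put $t=\varphi(x-\theta)/\hat f$, so that $y/\hat f$ has density $p_t$. We claim that whenever $|D|\le\tau$,

$$t-1=-d+\zeta,\qquad|\zeta|\le3\tau.\tag{12}$$

For $\varphi=\|\cdot\|^2$ we have exactly $\zeta=(r^2-s^2)/(s^2+h^2)$, so $|\zeta|\le2\tau$. For a general shape, $t$ is within $\tau$ of its value in the quadratic case, as follows.

Assumptions 1 and 2 give $|\varphi(x-\theta)-\varphi(x-m)|\le C_\varphi(hr+r^2)$ and $\varphi(x-m)\ge h^2/C_\varphi$. So there is $A=A(\varphi,q)$ such that both values of $t$ are within $\tau/2$ of 1 when $h\ge As$. When $h<As$, the bound $s\le2r\le4R$ shows that both arguments of $\varphi$ have norm at most $(4A+2)R$. The quadratic value of $t$ is bounded, so the expansion of $\varphi$ at zero gives the claim for small enough $R_0$.

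Thus $|t-1|\le2\varepsilon$ at each measurement, and Assumption 7 applies for large $q$.

*A reference law.* Let $Q$ be the following law on records, which does not depend on $\theta$. Each of the four announcements of rules 1 and 2 has probability $q^{-2}$, and "go" has probability $1-4q^{-2}$. After "go", $y/\hat f$ has density $p_1$.

For each $\theta$, the law of any finite initial part of the record is absolutely continuous with respect to $Q$. Since $\theta$ has a density, the points $m$ and $x$ almost surely never equal $\theta$.

Only finitely many announcements precede each measurement. Indeed, rule 1 cannot be applied infinitely many times in a row. Each application of rule 2 decreases $r^2$ by at least $\varepsilon^2s^2\ge\varepsilon^2r^2/2$. Infinitely many applications would give $r\to0$ and $|d|\le2r/h\to0$, which contradicts $|d|>\varepsilon$.

Define $\Lambda$ by adding $2\log q$ at each application of rule 1 or 2, and

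$$-\log(1-4q^{-2})+\log\frac{p_t(y/\hat f)}{p_1(y/\hat f)}$$

at each measurement. Given $\theta$, the record up to the $N$th measurement has density $e^\Lambda$ with respect to $Q$ on the records consistent with $\theta$, and zero elsewhere.

For a point $Z$ determined by this record, put $\ell(Z)=(q-1)\log(R/\|\theta-Z\|)$. The average of $(R/\|\theta-z\|)^{q-1}$ over the ball $\|\theta\|\le R$ is largest at $z=0$, where it equals $q$. Changing the measure to $Q$ therefore gives $Ee^{\ell(Z)-\Lambda}\le q$. By Jensen's inequality,

$$E[\ell(Z)-\Lambda]\le\log q.\tag{13}$$

*A potential.* Put $\omega(D)=\sqrt{D^2+\tau^2}-\tau$ and

$$\Psi=-\ell(m)+\varepsilon q\,\omega(D).$$

For fixed $s$, this equals a constant plus $G(D)=\frac{q-1}2D+\varepsilon q\,\omega(D)$. Uniformly in $D$,

$$G'=\tfrac q2(1+O(\varepsilon))>0,\qquad0\le G''\le q^{3/2}.$$

Initially $\Lambda=0$ and $\Psi=G(D)\le0$.

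Rule 1 decreases $\Psi$ by at least $\varepsilon q\,\omega(\tau)\ge0.4q^{1/10}$, by convexity of $\omega$. Rule 2 decreases $D$ by at least $\varepsilon^2/2$, and hence $\Psi$ by at least $q\varepsilon^2/8$. For large $q$ both amounts exceed $4\log q$. So neither rule increases $2\Lambda+\Psi$.

At a measurement, write $\psi$ for $\psi(y/\hat f)$. The ratio $r^2/s^2$ increases by at most $2\eta d\psi+\eta^2\psi^2$. Hence $D$ increases by at most $u_1+u_2$, where

$$u_1=2e^{-D}\eta d\psi,\qquad u_2=e^{-D}\eta^2\psi^2\ge0 .$$

The increase of $\Psi$ is therefore at most

$$G'(D)u_1+\tfrac12q^{3/2}u_1^2+u_2\sup G' .$$

By (12), $\zeta^2\le9\varepsilon^2/q$ and $|\zeta d|\le\varepsilon d^2+9\varepsilon/q$. Conditionally on $\theta$ and the past, Assumption 7 now gives

$$\begin{aligned}2\,\mathrm{KL}(p_t\|p_1)&=Jd^2+O(\varepsilon d^2+\varepsilon/q),\\ G'(D)\,Eu_1&=-bJd^2+O(\varepsilon d^2+\varepsilon/q),\\ q^{3/2}Eu_1^2&=O(q^{-1/2}d^2),\\ Eu_2\,\sup G'&=(1+O(\varepsilon))\,b^2J/(2q).\end{aligned}$$

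Thus the increase of $2\Lambda+\Psi$ is bounded by an integrable variable whose conditional mean is at most

$$(1-b+C\varepsilon)Jd^2+(b^2+C\varepsilon)\frac J{2q}.$$

Choose $b=1+C\varepsilon$, which removes the first term. After $N$ measurements,

$$E[2\Lambda+\Psi]\le(1+C\varepsilon)\frac{JN}{2q}.\tag{14}$$

*Conclusion.* Since $\Psi\ge-\ell(m)$,

$$\ell(\hat\theta)\le[\ell(\hat\theta)-\Lambda]+[\ell(m)-\Lambda]+[2\Lambda+\Psi].$$

Each bracket has an integrable positive part. By (13) and (14),

$$E\ell(\hat\theta)\le2\log q+(1+C\varepsilon)\frac{JN}{2q}.$$

Multiplying by $-2/(q-1)$ proves the theorem. QED

For a shape $\varphi$, define

$$\mathcal R_N(\varphi)=\inf\ \sup_{\|\theta\|\le1}E\|\hat\theta-\theta\|^2,$$

where the infimum is over all algorithms that make $N$ measurements of $\varphi(\cdot-\theta)$.

**Theorem 5. The exact exponent.** Fix $\kappa$ and a noise law satisfying Assumptions 4 and 7, and let $v_n=0$.

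(a) For every $\varepsilon\in(0,1)$ there is $q_0$ such that, for $q\ge q_0$, every shape $\varphi$ with $L/\mu\le\kappa$, and all $N$,

$$c\,e^{-(1+\varepsilon)JN/q^2}\le\mathcal R_N(\varphi)\le C\,e^{-(1-\varepsilon)JN/q^2}.$$

The constants $c,C>0$ do not depend on $N$. The algorithm that attains the upper bound uses no information about $\varphi$ except $\mu$ and $L$.

(b) If $q\to\infty$ and $JN/q^2\to t<\infty$, then $\mathcal R_N(\|\cdot\|^2)\to e^{-t}$.

*Proof.* The lower bounds follow from Theorem 4. For the upper bounds, we combine $b$ measurements at one point into a single measurement with relative variance close to $1/(bJ)$. The construction is the classical one-step efficient estimator.

Fix a small $\gamma>0$. Put $b_1=\lceil\gamma b\rceil$ and $b_2=b-b_1$. Let $U$ be the absolute value of the average of $y_1,\dots,y_{b_1}$, and let $\bar\psi$ be the average of $\psi(y_i/U)$ over the other $b_2$ indices. Define

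$$\Theta(y)=U\min\{2,\max\{0,1+\bar\psi\}\},$$

with $\Theta=0$ if $U=0$. Since $f\ge0$, we have $\Theta(y)=f(x)\Theta(w)$.

Take $y=w$. If $|U-1|\le\gamma$, then $|\Theta-1|\le U|1+\bar\psi-1/U|$. Assumption 7, applied at $1/U$, gives

$$E[(\Theta-1)^2\mid U]\le\frac{1+C\gamma}{Jb_2}+C\gamma^2(U-1)^2 .$$

If $|U-1|>\gamma$, then $|\Theta-1|\le2U+1\le C_\gamma|U-1|$.

We have $E(U-1)^2\le\sigma^2/b_1$. The variables $b_1(U-1)^2$ are uniformly integrable, because they are dominated by squares of normalized centered i.i.d. sums with finite variance. So the second event contributes $o(1/b)$, and

$$\limsup_{b\to\infty}\,b\,E(\Theta(w)-1)^2\le(1+C\gamma)/J .$$

For any $\delta>0$ we can therefore fix $\gamma$ and $b$, independently of $q$, so that $\Theta(w)/E\Theta(w)$ has variance at most $\sigma_b^2=(1+\delta)/(bJ)$. We then have $\lfloor N/b\rfloor$ combined measurements that satisfy Assumption 4 with $\sigma_b$.

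Theorem 3 with a small $\delta$ proves (a). For (b), apply Theorem 1 from the origin with $\kappa=1$, $\nu=0$ and the largest allowed $\lambda$. It gives $\limsup\mathcal R_N\le e^{-t/(1+\delta)}$, and $\delta$ is arbitrary. QED

For gamma noise $J=\sigma^{-2}$. Hence the exponent $1/(\sigma^2q^2)$ of Theorem 3 is, to leading order, the best that can be guaranteed under Assumption 4 alone.

## V. Example

We report no simulations, but the results can be evaluated on the test problem of [1]. There $f(x)=\|x\|^2$, and the noise is Gaussian with mean 1 and standard deviation 3.

In large dimension, Theorem 2 guarantees an exponent close to $1/(9q^2)$ per measurement for both FDSA and SPSA when they use the raw values. For this noise $J=1/9+2=19/9$. Combining measurements as in Theorem 5 multiplies the guaranteed exponent by 19, and Theorem 4 shows that no algorithm improves on that to leading order.

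Both kinds of differences thus reach the same optimal exponent, which is consistent with the similar performance observed in [1]. Our thresholds $q_0$ are large, so this is not a numerical prediction for the dimension $q=10$ used there.

## VI. Conclusions

For a function with minimum value zero that is twice continuously differentiable near its minimum, reducing the mean squared error by a factor $e$ costs $(1+o(1))q^2/J$ measurements in the long run. If only a variance bound is known, the worst case cost is $(1+o(1))\sigma^2q^2$. Neither cost depends on the function or its condition number. After an initial SPSA phase, both finite differences and simultaneous perturbations attain these costs with a fixed gain.

The leading constant is established as $q\to\infty$, with the noise law and the bound on the condition number fixed. The exact exponent in a fixed dimension remains open. For $\nu>0$, or without second derivatives near the minimum, Theorem 1 gives an upper bound that we do not claim is sharp.

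## References

[1] A. Vakhitov. Finite difference and simultaneous perturbation stochastic approximation with fixed step sizes in case of multiplicative noises. *European Control Conference*, 2014.

[2] J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23(3):462–466, 1952.

[3] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3):332–341, 1992.

[4] O. Granichin. Procedure of stochastic approximation with disturbances at the input. *Automation and Remote Control*, 53:232–237, 1992.

[5] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problemy Peredachi Informatsii*, 26(2):45–53, 1990.

[6] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

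[7] A. Akhavan, M. Pontil and A. B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.

[8] R. Chen and S. M. Wild. Randomized derivative-free optimization of noisy convex functions. arXiv:1507.03332, 2015.

[9] J. Zhan, Y. Xin, K. Jin and Z. Zhang. A regularized online Newton method for stochastic convex bandits with linear vanishing noise. arXiv:2501.11127, 2025.

[10] C. K. Lauand and S. Meyn. Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645, 2026.

[11] M. Jebalia, A. Auger and N. Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica*, 59(3), 2011.

[12] M.-L. Cauwet. Noisy optimization: convergence with a fixed number of resamplings. arXiv:1404.2553, 2014.

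[13] H.-G. Beyer. Mutate large, but inherit small! On the analysis of rescaled mutations in $(\tilde1,\tilde\lambda)$-ES with noisy fitness data. *Parallel Problem Solving from Nature V*, 1998.

[14] S. Finck, H.-G. Beyer and A. Melkozerov. Noisy optimization: a theoretical strategy comparison of ES, EGS, SPSA & IF on the noisy sphere. *GECCO*, 2011.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[17] J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control*, 45(10), 2000.

[18] D. Leventhal and A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization*, 60(3), 2011.

[19] R. Jiang, Q. Jin and A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.

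[20] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30(4), 1984.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
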